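\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of norm bounds for inverses of symmetric, tridiagonal near Toeplitz matrices with strictly diagonally dominant Toeplitz part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be the real matrix $\mathrm{tridiag}(-1,b,-1)$ of order $n\ge3$, with $|b|>2$ and with both diagonal corners replaced by $a$. For nonsingular $A$, Kurmanbek, Erlangga, and Amanbek bounded $\|A^{-1}\|_\infty$ by computing the entries of the inverse and summing them. We prove all their norm bounds without using any entry of the inverse. Two inner products control the end components of a solution of $Ax=f$, and the discrete maximum principle controls the others. This gives a single estimate for the absolute rowsums of $A^{-1}$, which implies each of the earlier bounds. It is an equality when $b>2$, $a\ge1$ and when $b<-2$, $a\le-1$. Short verifications of the known formulas for the entries, trace, and rowsums are also included.
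\end{abstract}

\section{Introduction}

Three-point difference schemes with constant coefficients lead to tridiagonal matrices that are Toeplitz except in the two boundary rows. For a semilinear problem, the discrete equations take the form $Au=h^2F(u)$. If $F$ has Lipschitz constant $L_c$ in the maximum norm, then $u\mapsto h^2A^{-1}F(u)$ is a contraction as soon as $h^2L_c\|A^{-1}\|_\infty<1$. This motivates estimates of $\|A^{-1}\|_\infty$ for the real $n\times n$ matrix
\begin{equation}\label{eq:A}
A=\begin{bmatrix}
a&-1&&&\\
-1&b&\ddots&&\\
&\ddots&\ddots&\ddots&\\
&&\ddots&b&-1\\
&&&-1&a
\end{bmatrix},\qquad n\ge3,\quad |b|>2.
\end{equation}

Formulas for the entries of $A^{-1}$ are available in \cite{EJ,Tan,YC}, and Tan \cite{Tan} also computes the trace and the rowsums. The main result of Kurmanbek, Erlangga, and Amanbek \cite{KEA} is a set of upper bounds for $\|A^{-1}\|_\infty$ covering every nonsingular matrix \eqref{eq:A}. The case $|b|=2$ is the subject of \cite{KEA2}. Our references to \cite{KEA} are to its arXiv version of June 2024, where $A$ and $a$ are written $\widetilde T_n$ and $\widetilde b$, and the bounds are Theorems 3.9, 3.10, 4.4, and 4.5. They are restated below as Theorems~\ref{thm:main} and~\ref{thm:neg}.

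The only earlier proof of these bounds that we know is the original one. It applies a rank-two Sherman--Morrison update to the Toeplitz inverse, evaluates the sums along a row, and locates the extreme rows by differentiation. It treats $a\ge1$ through positivity of the inverse, and $a<1$ through a separate entrywise estimate and further summations.

In this paper, we estimate the solution of $Ax=f$ directly. For $b>2$, there are exactly two values of $a$ at which $A$ is singular. Multiplying the system by the two corresponding null vectors isolates $x_1+x_n$ and $x_1-x_n$. Once $x_1$ and $x_n$ are bounded, only the interior equations are needed, and these are diagonally dominant whatever $a$ is. The outcome is Theorem~\ref{thm:row}, whose proof has no cases and needs no information on the entries of $A^{-1}$ or their signs. The bounds of \cite{KEA} are obtained by weakening it.

The tools are classical. Estimating solutions of difference equations by a maximum principle and a comparison function goes back to Gerschgorin \cite{Ger}; see also Varah \cite{Var} for diagonally dominant matrices. Symmetric and skew-symmetric vectors are a standard device for centrosymmetric matrices \cite{CB}. Higham \cite{Hig} obtains the norm of the inverse of a positive definite tridiagonal matrix from one linear system, and our equality case is an instance of this. The two singular corner values, and the inequalities for them that we use, occur in \cite[Lemmas 2.3 and 3.1]{KEA}; we prove them anew.

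Section~\ref{sec:pre} contains two elementary lemmas. Section~\ref{sec:pos} treats $b>2$, Section~\ref{sec:neg} reduces $b<-2$ to that case, and Section~\ref{sec:num} compares the bounds on an example. The proof of the norm bounds for $b>2$ consists of Section~\ref{sec:pre}, Lemma~\ref{lem:ns}, and Section~\ref{sec:norm}. It does not depend on the entry, trace, and rowsum formulas, which are included for completeness.

\section{Preliminary results}\label{sec:pre}

Let $r_{1,2}=\frac12(b\pm\sqrt{b^2-4})$ and $\gamma_k=r_1^k-r_2^k$. Since $r_1+r_2=b$ and $r_1r_2=1$,
\begin{equation}\label{eq:gamma}
\gamma_{k-1}+\gamma_{k+1}=b\gamma_k,\qquad \gamma_{n-1}\gamma_{n+1}=\gamma_n^2-\gamma_1^2 .
\end{equation}
Assume $b>2$ until Section~\ref{sec:neg}. Then $\gamma_k=2\sinh(k\ln r_1)$ is increasing and convex for real $k\ge0$. We put
\[
\beta=a-b,\qquad D=(\gamma_{n+1}+\beta\gamma_n)^2-(\beta\gamma_1)^2,\qquad \rho=\frac{\gamma_{(n+1)/2}}{\gamma_{n+1}} .
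\]
Inequalities and absolute values of vectors are taken componentwise, $\one$ is the vector of ones, and $e_i$ is the $i$-th unit vector. The interior rows of $A$ define
\[
(Lx)_i=-x_{i-1}+bx_i-x_{i+1},\qquad 1<i<n .
\]

\begin{lemma}[Maximum principle]\label{lem:mp}
If $Lx\ge0$ and $x_1,x_n\ge0$, then $x\ge0$.
\end{lemma}

\begin{proof}
A negative minimum $x_i$ would have $1<i<n$ and $(Lx)_i\le(b-2)x_i<0$.
\end{proof}

Define $p,q\in\mathbb R^n$ and $a_1,a_2\in\mathbb R$, all independent of $a$, by
\[
p_i=\frac{\gamma_{n+1-i}+\gamma_i}{\gamma_n+\gamma_1},\qquad
q_i=\frac{\gamma_{n+1-i}-\gamma_i}{\gamma_n-\gamma_1},\qquad a_1=p_2,\quad a_2=q_2 .
\]
We have $Lp=Lq=0$ and $p_1=q_1=1$. Reversing the order of the components fixes $p$ and changes the sign of $q$. Hence
\begin{equation}\label{eq:pq}
Ap=(a-a_1)(e_1+e_n),\qquad Aq=(a-a_2)(e_1-e_n).
\end{equation}
Extending the formulas for $p_i,q_i$ to $i=0$ and using the recurrence at $i=1$ gives
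\begin{equation}\label{eq:a12}
b-a_1=\frac{\gamma_{n+1}}{\gamma_n+\gamma_1},\qquad b-a_2=\frac{\gamma_{n+1}}{\gamma_n-\gamma_1}.
\end{equation}

\begin{lemma}\label{lem:pq}
For $b>2$ and $n\ge3$,
\begin{enumerate}
\item[(i)] $|q|\le p\le\one$;
\item[(ii)] $0\le a_2\le a_1\le 2/b<1$;
\item[(iii)] $\one^Tq=0$ and $\one^Tp=2(b-1-a_1)/(b-2)$;
\item[(iv)] $p_i>2(b-1)\rho$ for all $i$; in particular, $2\rho<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:mp} to $p\pm q$ and $\one-p$. Part (ii) follows from $\gamma_{n-1}\ge\gamma_2$, $q_2\le p_2$, and $bp_2=p_1+p_3\le2$. In (iii), $\one^Tq=0$ by reversal. For the second equality, take $a=b-1$, so that $\one^TA=(b-2)\one^T$, and multiply the first identity in \eqref{eq:pq} by $\one^T$. For (iv), convexity and \eqref{eq:a12} give $p_i\ge2\gamma_{(n+1)/2}/(\gamma_n+\gamma_1)=2(b-a_1)\rho$, and $a_1<1$.
\end{proof}

\section{Properties of the inverse matrix: $b>2$}\label{sec:pos}

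\begin{lemma}[Nonsingularity]\label{lem:ns}
If $Ax=f$, then
\begin{equation}\label{eq:ends}
(a-a_1)(x_1+x_n)=p^Tf,\qquad (a-a_2)(x_1-x_n)=q^Tf .
\end{equation}
The matrix $A$ is nonsingular if and only if $a\notin\{a_1,a_2\}$. Moreover,
\begin{equation}\label{eq:D}
D=(\gamma_n^2-\gamma_1^2)(a-a_1)(a-a_2).
\end{equation}
\end{lemma}

\begin{proof}
Since $A$ is symmetric, \eqref{eq:pq} gives \eqref{eq:ends}. If $a\in\{a_1,a_2\}$, then $p$ or $q$ is a null vector. Otherwise $Ax=0$ forces $x_1=x_n=0$, and Lemma~\ref{lem:mp} applied to $\pm x$ gives $x=0$. For \eqref{eq:D}, factor the difference of squares and use \eqref{eq:a12}.
\end{proof}

The next formula is \cite[Lemma 3.2]{KEA}; compare \cite[Theorem 1]{Tan}. It is verified in Appendix~\ref{app:entries}.

\begin{lemma}[Entries]\label{lem:entries}
If $A$ is nonsingular and $i\ge j$, then
\[
(A^{-1})_{ij}=(A^{-1})_{ji}=\frac{\gamma_{n+1}}{\gamma_1D}\,(\gamma_{n+1-i}+\beta\gamma_{n-i})(\gamma_j+\beta\gamma_{j-1}).
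\]
\end{lemma}

\subsection{Trace}

Differentiating the determinant gives the trace in the form of \cite[Theorem 3.5]{KEA}. The calculation is in Appendix~\ref{app:trace}.

\begin{theorem}[Trace]\label{thm:trace}
Let $A$ be nonsingular and $c=r_1^{n+1}+r_2^{n+1}$. Then
\[
\operatorname{Tr}(A^{-1})=K_1\left(\frac{(n+1)c}{\gamma_1\gamma_{n+1}}-\frac{b}{\gamma_1^2}\right)
-K_2\left(\frac{bc}{\gamma_1}-\gamma_{n+1}-\frac{4(n+1)}{\gamma_{n+1}}\right),
\]
where $K_1=[(\gamma_{n+1}+\beta\gamma_n)^2+(\beta\gamma_1)^2]/D$ and $K_2=\beta(\gamma_{n+1}+\beta\gamma_n)/D$.
\end{theorem}

\subsection{Rowsums}

Let $R=A^{-1}\one$, $\mu=2(b-1)\rho$, and $\kappa(z)=(b-1-a)/(a-z)$. With this notation, the rowsum formula and the bounds of \cite[Theorem 3.8]{KEA} read as follows.

\begin{theorem}[Rowsums]\label{thm:sum}
If $A$ is nonsingular, then
\begin{equation}\label{eq:R}
(b-2)R=\one+\kappa(a_1)\,p .
\end{equation}
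In particular, $R_i=1/(b-2)$ for $a=b-1$, and
\begin{align*}
1+\kappa(1)&<(b-2)R_i<1+\mu\kappa(0) &&\text{for } a>b-1,\\
1+\mu\kappa(0)&<(b-2)R_i\le1+\kappa(2/b) &&\text{for } 2/b<a<b-1,\\
1+\kappa(r_2)&<(b-2)R_i<1+\mu\kappa(1) &&\text{for } a<r_2 .
\end{align*}
\end{theorem}

\begin{proof}
Combining $A\one=(b-2)\one-(b-1-a)(e_1+e_n)$ with \eqref{eq:pq} gives \eqref{eq:R}. Since $\gamma_{n+1}=r_1\gamma_n+r_2^n\gamma_1<r_1(\gamma_n+\gamma_1)$, we have $a_1>r_2$ by \eqref{eq:a12}. Thus, in the three ranges respectively,
\[
\kappa(1)<\kappa(a_1)<\kappa(0)<0,\qquad 0<\kappa(0)<\kappa(a_1)\le\kappa(2/b),\qquad \kappa(r_2)<\kappa(a_1)<\kappa(1)<0 .
\]
Now use $\mu<p_i\le1$.
\end{proof}

The one weak inequality is printed as strict in \cite{KEA}. It is strict for $n\ge4$, because then $p_3\le2/b<1$ and so $a_1<2/b$. For $n=3$ we have $a_1=2/b$, and equality holds at $i=1$.

\subsection{Norms}\label{sec:norm}

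All the norm bounds come from the following estimate.

\begin{theorem}[Absolute rowsums]\label{thm:row}
Let $b>2$ and let $A$ be nonsingular. Put $\delta=\min\{|a-a_1|,|a-a_2|\}$ and $\lambda=(b-1-a_1)/\delta>0$. Then, for every $i$,
\begin{equation}\label{eq:row}
\sum_{j=1}^n|(A^{-1})_{ij}|\le w_i:=\frac{1+(\lambda-1)p_i}{b-2}\le\frac{\max\{1,\lambda\}}{b-2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Ax=f$ with $|f|\le\one$. By Lemma~\ref{lem:pq}, the vectors $p\pm q$ are nonnegative, and the components of each add up to $2\delta\lambda/(b-2)$. So \eqref{eq:ends} gives
\begin{align*}
2\delta\max\{|x_1|,|x_n|\}&=\delta|x_1+x_n|+\delta|x_1-x_n|\\
&\le|p^Tf|+|q^Tf|=\max_\pm|(p\pm q)^Tf|\le\frac{2\delta\lambda}{b-2}.
\end{align*}
Thus $|x_1|\le w_1$ and $|x_n|\le w_n$. Also, $(L(w\pm x))_i=1\pm f_i\ge0$ for $1<i<n$. Lemma~\ref{lem:mp} yields $|x|\le w$. Choosing $f_j=\operatorname{sign}(A^{-1})_{ij}$ proves the first inequality. The second holds because $0\le p_i\le1$.
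\end{proof}

We now deduce the main result of \cite{KEA} for $b>2$.

\begin{theorem}[Upper bounds; {\cite[Theorems 3.9 and 3.10]{KEA}}]\label{thm:main}
Let $b>2$ and let $A$ be nonsingular. For $a\ge1$,
\[
\|A^{-1}\|_\infty\le
\begin{cases}
\dfrac1{b-2}\left(1-\dfrac{2(1+a-b)(b-1)}{a}\,\rho\right),& a>b-1,\\[2ex]
\dfrac1{b-2},& a=b-1,\\[2ex]
\dfrac{b+1}{ab-2},& 1\le a<b-1 .
\end{cases}
\]
For $a<1$, with $K=\beta/D$,
\begin{equation}\label{eq:small}
\|A^{-1}\|_\infty\le\frac{(1-2\rho)+|K|(\gamma_n+\gamma_1)(\gamma_{n+1}-\gamma_n-\gamma_1)+|K\beta|\gamma_{n-1}\gamma_{n+1}}{b-2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $a\ge1$. By Lemma~\ref{lem:pq}(ii), $\delta=a-a_1$ and $\lambda-1=(b-1-a)/(a-a_1)$. If $a>b-1$, then $\lambda-1\le-(1+a-b)/a<0$, and inserting $p_i>2(b-1)\rho$ in \eqref{eq:row} gives the first bound. If $a=b-1$, then $\lambda=1$. If $a<b-1$, then
\[
1<\lambda\le1+\frac{b-1-a}{a-2/b}=\frac{(b-2)(b+1)}{ab-2}.
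\]
So \eqref{eq:row} gives the second and third bounds as well.

Let $a<1$. For $k=1,2$, we have $a_k-a<b-a$ and $a-a_k<1<b-a$, so $|a-a_k|<|\beta|$. Hence $|K|(\gamma_n^2-\gamma_1^2)\ge1/\delta$ by \eqref{eq:D}. Using \eqref{eq:a12} and \eqref{eq:gamma}, we get
\begin{align*}
|K|(\gamma_n+\gamma_1)(\gamma_{n+1}-\gamma_n-\gamma_1)&=|K|(\gamma_n+\gamma_1)^2(b-1-a_1)\ge\lambda,\\
|K\beta|\gamma_{n-1}\gamma_{n+1}&\ge|\beta|/\delta\ge1 .
\end{align*}
As $1-2\rho>0$, the numerator in \eqref{eq:small} exceeds $\lambda+1$, and \eqref{eq:row} finishes the proof.
\end{proof}

For $a>a_1$, formula \eqref{eq:R} shows that $w=A^{-1}\one$. The first inequality in \eqref{eq:row} is then an equality in every row. In particular, $\|A^{-1}\|_\infty=\max_iw_i$ for all $a\ge1$.

\section{Properties of the inverse matrix: $b<-2$}\label{sec:neg}

A subscript $+$ marks a quantity formed with $(-a,-b)$ in place of $(a,b)$. With $S=\operatorname{diag}((-1)^i)$, we have $A=-SA_+S$. So $A$ and $A_+$ are nonsingular together, and then
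\begin{equation}\label{eq:sign}
|(A^{-1})_{ij}|=|(A_+^{-1})_{ij}| .
\end{equation}
Thus $w_+$ bounds the absolute rowsums of $A^{-1}$, with equality for $a\le-1$.

\begin{theorem}[Upper bounds; {\cite[Theorems 4.4 and 4.5]{KEA}}]\label{thm:neg}
Let $b<-2$ and let $A$ be nonsingular. For $a\le-1$,
\[
\|A^{-1}\|_\infty\le
\begin{cases}
\dfrac1{b+2}\left(\dfrac{2(1-a+b)(b+1)}{a}\,\rho_+-1\right),& a<b+1,\\[2ex]
-\dfrac1{b+2},& a=b+1,\\[2ex]
\dfrac{1-b}{ab-2},& b+1<a\le-1 .
\end{cases}
\]
For $a>-1$, with $|K|=|\beta/D|$,
\[
\|A^{-1}\|_\infty\le-\frac{1-2\rho_++|K|\,[(-1)^{n+1}\gamma_n+\gamma_1]\,[(-1)^n(\gamma_{n+1}+\gamma_n)-\gamma_1]+|K\beta|\gamma_{n-1}\gamma_{n+1}}{b+2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sign}, we may apply Theorem~\ref{thm:main} to $A_+$. Substitute $\beta_+=-\beta$ and $\gamma_{k,+}=(-1)^{k+1}\gamma_k$ for integer $k$, which also give $D_+=D$.
\end{proof}

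In \cite{KEA}, these bounds are written with $\gamma_{(n+1)/2}/\gamma_{n+1}$, which the proof there identifies with $\rho_+$. For even $n$ this reading is needed, since the literal quotient contains half-integer powers of negative numbers. For odd $n$ the literal quotient is $\pm\rho_+$. Replacing $\rho_+$ by $-\rho_+$ only increases the bounds, so the literal statements follow too.

Lemma~\ref{lem:entries}, Theorem~\ref{thm:trace}, and identity \eqref{eq:R} hold unchanged for $b<-2$. Indeed, $\gamma_1$, $\gamma_{n+1}$, and $\gamma_n\pm\gamma_1$ are still nonzero, so the algebraic identities \eqref{eq:pq}, \eqref{eq:a12}, and \eqref{eq:D} remain valid. Nonsingularity therefore still implies $a\notin\{a_1,a_2\}$ and $D\ne0$, and the three proofs use no inequalities.

\section{A numerical example}\label{sec:num}

Take $n=5$ and $b=3$. Then $p=(1,\frac37,\frac27,\frac37,1)^T$, $q=(1,\frac13,0,-\frac13,-1)^T$, and $\rho=\frac1{18}$. Table~\ref{tab} compares the bounds with the norm.

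For $a>\frac37$, the norm is given by the equality case above. For $a=-1$ and $a=0$, the first column of $A^{-1}$ is $\frac12[p/(a-a_1)+q/(a-a_2)]$ by \eqref{eq:pq}, with absolute sum $M=\frac{23}{20}$ and $M=\frac{13}{3}$, respectively. Since $M\ge1/(b-2)$, comparison with $M\one$ in Lemma~\ref{lem:mp} shows that $M$ is the norm.

\begin{table}[ht]
\centering
\caption{The norm and its upper bounds for $n=5$ and $b=3$, to three decimals.}\label{tab}
\begin{tabular}{rrrr}
\toprule
$a$ & $\|A^{-1}\|_\infty$ & $\max_iw_i$ & Theorem~\ref{thm:main}\\
\midrule
$-1$ & 1.150 & 1.179 & 12.711\\
$0$ & 4.333 & 4.714 & 98.111\\
$1/2$ & 22.000 & 22.000 & 868.111\\
$1$ & 2.750 & 2.750 & 4.000\\
$3$ & 0.889 & 0.889 & 0.926\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For nonsingular matrices \eqref{eq:A} with $|b|>2$, the norm bounds of \cite{KEA} all follow from estimate \eqref{eq:row}, which rests on two inner products and the maximum principle. For $b>2$, this estimate gives the exact norm when $a>a_1$, and it is strictly smaller than the earlier bound whenever $a<1$. The case $b<-2$ differs only by a change of signs.

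\appendix

\section{Proof of Lemma~\ref{lem:entries}}\label{app:entries}

This is the usual Green's function argument; see \cite{EJ}. The sequence $\phi_k=\gamma_k+\beta\gamma_{k-1}$ satisfies the recurrence in \eqref{eq:gamma}, with $\phi_1=\gamma_1$ and $\phi_0=-\beta\gamma_1$. Fix $j$, and put $g_i=\phi_{\min(i,j)}\phi_{n+1-\max(i,j)}$ for $0\le i\le n+1$. Since $g_0=-\beta g_1$ and $g_{n+1}=-\beta g_n$, the vector $g=(g_1,\dots,g_n)^T$ satisfies $(Ag)_i=-g_{i-1}+bg_i-g_{i+1}$ in every row. Hence
\[
Ag=W_je_j,\qquad W_j=\phi_{j+1}\phi_{n+1-j}-\phi_j\phi_{n-j}.
\]
The recurrence gives $W_j=W_{j-1}$. By \eqref{eq:gamma},
\[
W_j=W_n=\gamma_1(\gamma_{n+1}+2\beta\gamma_n+\beta^2\gamma_{n-1})=\gamma_1D/\gamma_{n+1}\ne0 .
\]
So $g/W_n$ is the $j$-th column of $A^{-1}$. \qed

\section{Proof of Theorem~\ref{thm:trace}}\label{app:trace}

Put $s=\gamma_n/\gamma_{n+1}$ and $t=\gamma_1/\gamma_{n+1}$. The $(1,n)$ cofactor of $A$ is $1$, so Lemma~\ref{lem:entries} gives
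\[
\det A=\frac1{(A^{-1})_{n1}}=\frac{D}{\gamma_1\gamma_{n+1}}=\frac{(1+\beta s)^2}{t}-\beta^2t .
\]
Let a prime denote differentiation in $b$ with $\beta$ fixed. Then $A'=I$, and therefore
\[
\operatorname{Tr}(A^{-1})=\frac{(\det A)'}{\det A}=-K_1\frac{t'}{t}+2K_2\gamma_{n+1}s' .
\]
From $r_1'=r_1/\gamma_1$ and $r_2'=-r_2/\gamma_1$, we obtain $\gamma_1'=b/\gamma_1$, $\gamma_{n+1}'=(n+1)c/\gamma_1$, and $c'=(n+1)\gamma_{n+1}/\gamma_1$. Together with $2s=b-ct$ and $c^2-\gamma_{n+1}^2=4$, these give
\[
-\frac{t'}{t}=\frac{(n+1)c}{\gamma_1\gamma_{n+1}}-\frac{b}{\gamma_1^2},\qquad
2s'=1-\frac{bc}{\gamma_1\gamma_{n+1}}+\frac{4(n+1)}{\gamma_{n+1}^2}.
\]
Inserting both expressions proves the formula. \qed

\end{document}
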